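# The Scaling Limit of Random Pairwise Gossip on Toroidal Networks: Harmonic Map Heat Flow in CAT(0) and Small CAT(κ) Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Midpoint gossip is known to reach consensus when the data lie in a CAT(0) space, or in a small enough subset of a CAT(κ) space. The known results do not say what it computes. We answer this question for large networks spread over a flat torus and for Lipschitz initial data: the state of the network follows the harmonic map heat flow. The data space is any complete CAT(0) space, or any complete CAT(κ) space of diameter less than $\pi/(2\sqrt\kappa)$. The networks include grids, all periodic networks, and random geometric graphs whose radius tends to zero and is somewhat above the connectivity radius. The error is polynomially small in a mesh parameter, uniformly in time, and in the CAT(0) case its bound does not depend on the data space. The consensus value is therefore asymptotically deterministic. It is the terminal point of the flow, and it can differ from the Fréchet mean of the data. The proof uses neither smoothness nor local compactness of the data space.

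## I. Introduction

In a gossip protocol, neighboring sensors repeatedly replace their values by their average [2]. For real data, the behavior of large networks is well understood. The consensus value is the mean of the measurements, and the expected state solves a discrete heat equation [3]. On large toroidal grids the random state itself follows the heat equation, with sharp error bounds due to Sau [4]; finer fluctuations are studied in [5]. These results rest on linearity.

For nonlinear data such as rotations, covariance matrices or points of a tree, much less is known. Bonnabel [6] and Tron, Afsari and Vidal [7] studied consensus on Riemannian manifolds. Bellachehab and Jakubowicz [1] replaced averages by midpoints. They proved exponential convergence in complete CAT(0) spaces, and in complete CAT(κ) spaces when the data have diameter less than $\pi/(2\sqrt\kappa)$. Recent work gives contraction rates for related consensus steps [8]. These theorems control the disagreement between agents. They do not describe the trajectory, and in [1] the limit is an unidentified random point.

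We identify the trajectory and its limit, for the spaces of [1], Lipschitz data, and a class of networks in a flat torus. Theorem 1 shows that gossip follows the harmonic map heat flow. On a grid of side $k$, the mean squared error at a fixed macroscopic time is $O(k^{-1/2})$. Theorem 2 gives a polynomial bound valid for all times and locates the consensus value. Theorem 3 shows that on the standard torus, in the same limit, no CAT(0) space is slower than the real line. To our knowledge, no scaling limit of midpoint gossip in a curved space was previously known.

The limit is a classical object. Korevaar and Schoen [9] defined the energy of maps into metric spaces, and Mayer [10] constructed its gradient flow for CAT(0) targets. Sturm [11] built a flow by iterating barycenters, which is deterministic and synchronous. The regularity of the flow was established recently in [12], [13].

Gossip is not a consistent discretization of this flow. Each exchange sets the length of one link to zero, so the differences along links fluctuate as much as their mean, however large the network. For real data one removes the fluctuations by taking expectations, which is impossible here. Instead we run a second, linear gossip on the *positions* of the sensors, with the same clocks. We then compare each agent with the flow around its displaced position. The two leading error terms complete a square, by the midpoint and quadrilateral inequalities. The method combines Kruzhkov's doubling of variables [14] with the perturbed test functions of homogenization theory [15].

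Section II states the assumptions. Section III describes the algorithm and the flow. Section IV proves the convergence results, Section V treats examples, and Section VI concludes. The appendix contains the metric facts and the construction of the flow.

## II. Framework

### A. Notations

We fix a flat torus $\mathbb T=\mathbb R^n/\Lambda$ and integrate over it with the uniform probability measure. For a symmetric matrix $B$, we write $B[a,b]=a\cdot Bb$ and $B[a]=B[a,a]$. The Frobenius product is $B:B'$. The midpoint of $p$ and $q$ is $\operatorname{mid}(p,q)$.

### B. Network

The network is a finite graph $(V,E)$ with $N$ agents. Agent $v$ has a position $x_v\in\mathbb T$. Each link $\{v,w\}$ has a rate $c_{vw}>0$ and a displacement $e_{vw}=-e_{wv}\in\mathbb R^n$ with $x_w=x_v+e_{vw}$. Set

$$\langle g\rangle_V=\frac1N\sum_v g_v,\qquad \langle g\rangle_E=\frac1N\sum_{\{v,w\}\in E}c_{vw}\,g_{vw},$$

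$$\mathcal E(f)=\langle|f_w-f_v|^2\rangle_E,\qquad S_v=\frac12\sum_{w\sim v}c_{vw}\,e_{vw}\otimes e_{vw}.$$

**Assumption 1.** For some $K\ge1$ and $0<\varepsilon\le1$:

1. $|e_{vw}|\le\varepsilon$ for every link, and $\sum_{w\sim v}c_{vw}|e_{vw}|^2\le K$ for every $v$.
2. $|\langle e_{vw}\cdot(f_w-f_v)\rangle_E|\le\varepsilon\,\mathcal E(f)^{1/2}$ for every $f:V\to\mathbb R^n$.
3. $|\langle(S_v-I):f_v\rangle_V|\le\varepsilon\big(\mathcal E(f)^{1/2}+\max_v|f_v|\big)$ for every matrix-valued $f$.
4. With conductances $c_{vw}$, the effective resistance between any two neighbors is at most $\varepsilon^2$.

Thus the links are short, have little drift, are isotropic on average, and are not bottlenecks. These conditions do not involve the data space. Section V verifies them in examples.

### C. Time and communication

Each link has an independent Poisson clock of rate $c_{vw}$. In [1], [2], each agent wakes at rate $\lambda$ and calls a uniformly chosen neighbor. This is the case $c_{vw}=\lambda(\deg(v)^{-1}+\deg(w)^{-1})$.

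### D. Data

**Assumption 2.** $(\mathcal M,d)$ is a complete CAT(κ) space with $\kappa\ge0$. If $\kappa>0$, then $\operatorname{diam}\mathcal M<\pi/(2\sqrt\kappa)$. The map $u_0:\mathbb T\to\mathcal M$ is $L$-Lipschitz, and the initial values satisfy $d(X_v(0),u_0(x_v))\le L$.

Balls of radius less than $\pi/(2\sqrt\kappa)$ are convex. Hence a set of diameter less than $\pi/(2\sqrt\kappa)$ has a closed convex hull of the same diameter, and that hull can serve as $\mathcal M$.

We use the chordal distance and its cosine:

$$|pq|=\frac2{\sqrt\kappa}\sin\frac{\sqrt\kappa\,d(p,q)}2,\qquad \omega(p,q)=\cos\big(\sqrt\kappa\,d(p,q)\big)=1-\frac\kappa2|pq|^2 .$$

For $\kappa=0$, these mean $|pq|=d(p,q)$ and $\omega=1$. We always have $d/2\le|\cdot|\le d$ and $\omega_0:=\inf\omega>0$. For $m=\operatorname{mid}(p,q)$ and any $z,z'\in\mathcal M$, Appendix A gives

$$2|mz|^2\le|pz|^2+|qz|^2-\tfrac12\,\omega(m,z)\,|pq|^2,\tag{1}$$

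$$\big|\,|pz|^2-|qz|^2-|pz'|^2+|qz'|^2\,\big|\le2\,|pq|\,|zz'|.\tag{2}$$

Constants $C,c$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $\mathbb T$, $K$, $\omega_0$ and an upper bound for $\kappa L^2$. In particular, for $\kappa=0$ they depend only on $\mathbb T$ and $K$.

## III. Algorithm

**Random Pairwise Midpoint [1].** When the clock of $\{v,w\}$ rings, both $X_v$ and $X_w$ are replaced by $\operatorname{mid}(X_v,X_w)$. The other values are unchanged.

We write $\mathcal E(X)=\langle|X_vX_w|^2\rangle_E$. By (1), for each $z\in\mathcal M$, both $\max_v|X_vz|$ and $\langle|X_vz|^2\rangle_V$ are nonincreasing, and

$$\mathbb E\int_0^\infty\mathcal E(X(t))\,dt\le\frac2{\omega_0}\langle|X_v(0)z|^2\rangle_V.\tag{3}$$

If the graph is connected, (3) makes the diameter of $X(t)$ tend to zero along a sequence of times, almost surely. Monotonicity and completeness then give a consensus value $X_\infty$, as in [1].

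We now describe the continuous counterpart. For a Lipschitz map $f:\mathbb T\to\mathcal M$, the limit

$$Q_f(x)[\xi]=\lim_{h\to0}h^{-2}\,|f(x)f(x+h\xi)|^2$$

exists almost everywhere and is a quadratic form in $\xi$ [9]. For $\kappa>0$, apply this fact in the cone of Appendix A. The energy density of $f$ is $\operatorname{tr}Q_f$.

**Definition 1.** A *heat flow* is a continuous map $u:\mathbb T\times[0,\infty)\to\mathcal M$, Lipschitz in $x$ uniformly in $t$, such that for every $p\in\mathcal M$,

$$\big(\partial_t-\tfrac12\Delta\big)|pu|^2\le-\omega(p,u)\operatorname{tr}Q_u\tag{4}$$

in the sense of distributions.

Theorem 1 shows that there is exactly one heat flow starting from $u_0$.

*Remark 1.* This is the usual harmonic map heat flow. For $\kappa=0$ it equals Mayer's gradient flow of $\frac14\int\operatorname{tr}Q_f$ (Appendix C). Suppose instead that $\mathcal M$ is a convex ball, free of cut points, in a manifold of sectional curvature at most $\kappa$. Then Hessian comparison gives (4) for every smooth solution of $\partial_tu=\frac12\tau(u)$ with bounded gradient, where $\tau$ is the tension field.

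## IV. Convergence results

### A. Gossip on the positions

Define $\chi_v(t)\in\mathbb R^n$ with the same clocks as $X$, starting from $\chi(0)=0$. For a link $\{v,w\}$, put

$$e=e_{vw},\qquad\bar\chi=\frac{\chi_v+\chi_w}2,\qquad\delta=\chi_w-\chi_v.$$

When the link rings, $\chi_v$ becomes $\bar\chi+e/2$ and $\chi_w$ becomes $\bar\chi-e/2$. In other words, the displaced positions $x_v+\chi_v$ perform linear gossip. We also set

$$\sigma=|e|+|\delta|,\qquad\mu=\varepsilon+|\bar\chi|+|\delta|.$$

**Proposition 1.** *Under Assumption 1, for every $t\ge0$,*

$$\mathbb E\int_0^t\mathcal E(\chi)\lesssim t,\qquad \mathbb E\int_0^t\Big(\langle|\chi|^2\rangle_V+\langle\mu^2\sigma^2\rangle_E\Big)\lesssim\varepsilon^2(1+t)^2.$$

*Proof.* All moments are finite, since $|\chi_v|$ is at most $\varepsilon$ times the number of rings. An exchange changes $\sum_v|\chi_v|^2$ by $(|e|^2-|\delta|^2)/2$. Hence

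$$\mathbb E\int_0^t\mathcal E(\chi)\le t\,\langle|e|^2\rangle_E\le Kt/2.$$

Let $(Af)_v=\frac12\sum_wc_{vw}(f_w-f_v)$ and $b_v=\frac12\sum_wc_{vw}e_{vw}$. The mean $g=\mathbb E\chi$ solves $g'=Ag+b$. By Assumption 1.2,

$$\frac d{dt}\langle|g|^2\rangle_V=-\mathcal E(g)-\langle e\cdot(g_w-g_v)\rangle_E\le\frac{\varepsilon^2}4 .$$

An exchange adds $\frac12(e+\delta)(\mathbf 1_v-\mathbf 1_w)$ to $\chi$. Duhamel's formula and the isometry for compensated Poisson integrals give

$$\mathbb E\langle|\chi(t)-g(t)|^2\rangle_V=\frac14\int_0^t\mathbb E\Big\langle|e+\delta(s)|^2\,\big\|\exp((t-s)A)(\mathbf 1_v-\mathbf 1_w)\big\|_2^2\Big\rangle_E\,ds .$$

The matrix $-2A$ is the graph Laplacian. Therefore $\int_0^\infty\|\exp(sA)(\mathbf 1_v-\mathbf 1_w)\|_2^2\,ds$ is the effective resistance between $v$ and $w$, which is at most $\varepsilon^2$. Integrating in time and adding the bound on $g$, we obtain

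$$\mathbb E\int_0^t\langle|\chi|^2\rangle_V\lesssim\varepsilon^2(t+t^2).$$

Finally, for any vector $y$,

$$|\bar\chi+y/2|^4+|\bar\chi-y/2|^4=2|\bar\chi|^4+|\bar\chi|^2|y|^2+2(\bar\chi\cdot y)^2+|y|^4/8.$$

Apply this with $y=e$ and $y=\delta$. An exchange changes $\sum_v|\chi_v|^4$ by at most

$$3|\bar\chi|^2|e|^2+|e|^4/8-|\bar\chi|^2|\delta|^2-|\delta|^4/8.$$

By Assumption 1.1, it follows that

$$\mathbb E\int_0^t\langle|\bar\chi|^2|\delta|^2+|\delta|^4\rangle_E\lesssim\mathbb E\int_0^t\langle|\bar\chi|^2|e|^2+|e|^4\rangle_E\lesssim\varepsilon^2(1+t)^2 .$$

Since $\mu^2\sigma^2\lesssim\varepsilon^2\sigma^2+|\bar\chi|^2|e|^2+|\bar\chi|^2|\delta|^2+|\delta|^4$, the result follows. ∎

### B. Comparison with a heat flow

Put $\delta_0^2=\langle d^2(X_v(0),u_0(x_v))\rangle_V$.

**Proposition 2.** *Under Assumptions 1 and 2, let $u$ be a heat flow starting from $u_0$ such that every $u(\cdot,t)$ is $L$-Lipschitz. Then, for every $t\ge0$,*

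$$\mathbb E\big\langle d^2(X_v(t),u(x_v,t))\big\rangle_V\le Ce^{C\kappa L^2t}\Big(\delta_0^2+L^2(1+t)^{3/2}\sqrt\varepsilon\Big).\tag{5}$$

*Proof.* Rescale the metric so that $L=1$. By (4), $|pu|^2$ is a continuous subsolution of the heat equation, so it lies below the heat evolution of its earlier values. Taking $p=u_0(0)$ shows that $u$ stays within distance $O(1)$ of $u_0(0)$. The agents do as well, and we consider only points $p,q$ in this range. Taking $p=u(x,t)$ gives

$$|u(x,t)\,u(x,t+s)|^2\lesssim s.\tag{6}$$

*Step 1: the test function.* Let $\ell=\varepsilon^{1/4}$. Let $\psi$ be the probability density on $\mathbb R^n$ proportional to $\exp(-\sqrt{1+|y|^2/\ell^2})$. Then $|\nabla\psi|\le\psi/\ell$, and $|\nabla^j\psi|\lesssim\psi/\ell^j$ for $j\le3$. Suppressing $t$ in the notation, define

$$G(p,x)=\int_0^1\!\!\int_{\mathbb R^n}\psi(y)\,|p\,u(x-y,t+\ell^2s)|^2\,dy\,ds .$$

Let $\bar Q(x)$ be the same average of $Q_u$. All gradients below are taken in $x$. The Lipschitz bound and (6) give

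$$G(p,x)\lesssim|p\,u(x,t)|^2+\ell^2,\qquad|p\,u(x,t)|^2\lesssim G(p,x)+\ell^2.\tag{7}$$

By (2), the function $|pu|^2-|qu|^2$ has derivative at most $2|pq|\,Q_u[\xi]^{1/2}$ in direction $\xi$, in absolute value. Jensen's inequality yields the key estimate

$$|\xi\cdot(\nabla G(p,x)-\nabla G(q,x))|\le2|pq|\,\bar Q(x)[\xi]^{1/2}.\tag{8}$$

Putting the remaining derivatives on $\psi$, we get, for $j=1,2,3$,

$$|\nabla^jG|\lesssim\ell^{1-j},\qquad|\nabla^jG(p,x)-\nabla^jG(q,x)|\lesssim\ell^{1-j}|pq|.\tag{9}$$

Also $G\lesssim1$, $|G(p,x)-G(q,x)|\lesssim|pq|$, $|\bar Q|\lesssim1$, $|\nabla\bar Q|\lesssim\ell^{-1}$ and $|\partial_t\bar Q|\lesssim\ell^{-2}$.

For $a\in\mathbb R^n$, set

$$F(p,x,a)=G(p,x)+a\cdot\nabla G(p,x),$$

$$B(p,x)=\bar Q(x)+2C_0\kappa\,G(p,x)\,I,\qquad H(p,x,a)=F(p,x,a)+B(p,x)[a].$$

The constant $C_0$ is chosen in Step 3. Note that $F$ is the average of $|pu|^2$ with weight $\psi+a\cdot\nabla\psi$. This weight has total mass one, and it lies between $\psi/2$ and $3\psi/2$ when $|a|\le\ell/2$.

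Choose a smooth map $\theta:\mathbb R^n\to\mathbb R^n$ such that $\theta(y)=y$ for $|y|\le\ell/4$, $|\theta(y)|\le\min(|y|,\ell/2)$, $|D\theta|\lesssim1$ and $|D^2\theta|\lesssim1/\ell$. Put

$$a_v=\theta(\chi_v),\qquad G_v=G(X_v,x_v),\qquad\Phi(t)=\langle H(X_v,x_v,a_v)\rangle_V.$$

Then $\Phi\ge\frac12\langle G_v\rangle_V$, and $\Phi(0)\lesssim\delta_0^2+\ell^2$ by (7). We will also use the matrices

$$M(p,x)=\bar Q(x)-\tfrac12\nabla^2G(p,x),\qquad M_v=M(X_v,x_v).$$

*Step 2: between exchanges.* For $|a|\le\ell/2$, test (4) against the periodizations of the nonnegative weights $\psi$ and $\psi+a\cdot\nabla\psi$. Since $\omega=1-\frac\kappa2|pu|^2$, we find

$$\partial_tG\le\tfrac12\Delta G,\qquad\partial_tF\le\tfrac12\Delta F-\operatorname{tr}\bar Q+C|a|/\ell+C\kappa G .$$

With (9) and the bound on $\partial_t\bar Q$, this gives

$$\partial_tH\le-\operatorname{tr}M+C\kappa G+C|a|/\ell^2.\tag{10}$$

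*Step 3: one exchange.* Suppose $\{v,w\}$ rings. Write

$$p=X_v,\quad q=X_w,\quad m=\operatorname{mid}(p,q),\quad D=|pq|,\quad\bar x=x_v+e/2,$$

$$\bar a=\frac{a_v+a_w}2,\qquad\alpha=a_w-a_v,\qquad\xi=e+\alpha,\qquad R=\frac{\mu\sigma(D+\sigma)}{\ell^2}.$$

We have $|\bar a|\lesssim\mu$ and $|e|+|\alpha|\lesssim\sigma\le\mu$. All remainders will be $O(R)$.

We first compute as if the new values of $a_v$ and $a_w$ were $\bar a+e/2$ and $\bar a-e/2$. For $\beta\in\{\alpha,-e\}$, Taylor's formula and (9) give

$$F\big(z,\bar x\pm\tfrac e2,\bar a\pm\tfrac\beta2\big)=F(z,\bar x,\bar a)\pm\tfrac12\Big((e+\beta)\cdot\nabla G+\nabla^2G[\bar a,e]\Big)+\tfrac18\nabla^2G[e,e+2\beta]+O(R),$$

with the derivatives of $G$ evaluated at $(z,\bar x)$. Before the exchange, $\beta=\alpha$, with $z=p$ for the minus sign and $z=q$ for the plus sign. After it, $\beta=-e$ and $z=m$. By (9), we may evaluate every Hessian at $m$, at a cost $O(R)$. The sum of the two $F$-terms therefore changes by

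$$2F(m)-F(p)-F(q)-\tfrac12\,\xi\cdot\big(\nabla G(q)-\nabla G(p)\big)-\tfrac12\nabla^2G(m)[e,\xi]+O(R),\tag{11}$$

where the omitted arguments are $\bar x$ and $\bar a$.

Average (1) with the weight $\psi+\bar a\cdot\nabla\psi$. This gives

$$2F(m)-F(p)-F(q)\le-\tfrac12\bar\omega D^2,\qquad\text{where }\bar\omega=1-\tfrac\kappa2F(m)\ge\omega_0.$$

By (8), the terms of (11) preceding the Hessian are at most

$$-\tfrac12\bar\omega D^2+D\,\bar Q[\xi]^{1/2}\le\frac{\bar Q[\xi]}{2\bar\omega}\le\tfrac12\bar Q[\xi]+C_0\kappa\,G(m)\,(|e|^2+|\alpha|^2).\tag{12}$$

Here we used $F(m)\le\frac32G(m)$. This fixes $C_0$, in terms of $n$ and $\omega_0$ only.

Next, expand the $B$-terms in $\bar a$. The part quadratic in $\bar a$ changes by

$$2C_0\kappa|\bar a|^2\big(G(m,x_v)-G(p,x_v)+G(m,x_w)-G(q,x_w)\big).$$

By (9), replacing $x_v$ and $x_w$ by $\bar x$ costs $O(|\bar a|^2D|e|)$. After this replacement the expression is nonpositive, by (1). The part linear in $\bar a$ is $O(\mu\sigma(D+|e|/\ell))$. The remaining part is

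$$\tfrac12B(m,\bar x)[e]-\tfrac12B(m,\bar x)[\alpha]+O(R).\tag{13}$$

Add (11) and (13), using (12). The terms $\kappa G|\alpha|^2$ cancel, and

$$\tfrac12\bar Q[\xi]+\tfrac12\bar Q[e]-\tfrac12\bar Q[\alpha]=\bar Q[e,\xi].$$

Moreover, $M(m,\bar x)$, $M_v$ and $M_w$ differ by $O(D/\ell+|e|/\ell^2)$. With $\bar M=(M_v+M_w)/2$, the jump $J$ of $N\Phi$ thus satisfies

$$J\le\bar M[e,e]+\bar M[e,\alpha]+C\kappa|e|^2(G_v+G_w)+CR.\tag{14}$$

It remains to account for the truncation. The true new values $\theta(\bar\chi\pm e/2)$ differ from $\bar a\pm e/2$ by vectors $\zeta_\pm$. These vanish if $\mu\le\ell/4$. In all cases $|\zeta_\pm|\lesssim\sigma$, and

$$|\zeta_++\zeta_-|=\big|\theta(\bar\chi+\tfrac e2)+\theta(\bar\chi-\tfrac e2)-\theta(\bar\chi+\tfrac\delta2)-\theta(\bar\chi-\tfrac\delta2)\big|\lesssim\sigma^2/\ell .$$

For bounded $a$, the gradient $\nabla_aH$ is bounded and $O(1/\ell)$-Lipschitz in $(x,a)$. The correction to $J$ is therefore $O(\sigma^2/\ell)$, and it occurs only when $\mu>\ell/4$. So it is $O(R)$, and (14) holds for the actual jump.

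*Step 4: summation.* Set

$$Y^2=\varepsilon^2+\langle|\chi|^2\rangle_V+\langle\mu^2\sigma^2\rangle_E,\qquad Z^2=1+\mathcal E(X)+\mathcal E(\chi).$$

Cauchy–Schwarz gives $\langle R\rangle_E\lesssim YZ/\ell^2$. We also have $|M_v|\lesssim1/\ell$ and $\mathcal E(M)^{1/2}\lesssim Z/\ell^2$.

The first terms of (10) and (14) cancel up to a small error. Indeed, Assumption 1.3 gives

$$\langle\bar M[e,e]\rangle_E-\langle\operatorname{tr}M_v\rangle_V=\langle(S_v-I):M_v\rangle_V\lesssim\varepsilon Z/\ell^2 .$$

For the second term of (14), put $f_v=M_va_v$. Then $\bar M\alpha=f_w-f_v-(M_w-M_v)\bar a$ and $\mathcal E(f)^{1/2}\lesssim Z/\ell^2$. Assumption 1.2 gives

$$\langle\bar M[e,\alpha]\rangle_E\lesssim\varepsilon Z/\ell^2+\langle R\rangle_E.$$

Finally, $\langle|e|^2(G_v+G_w)\rangle_E\le K\langle G_v\rangle_V\le2K\Phi$. Dynkin's formula now yields

$$\mathbb E\Phi(t)\le\Phi(0)+C\kappa\int_0^t\mathbb E\Phi+\frac C{\ell^2}\,\mathbb E\int_0^tYZ .$$

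By Proposition 1 and (3), $\mathbb E\int_0^tY^2\lesssim\varepsilon^2(1+t)^2$ and $\mathbb E\int_0^tZ^2\lesssim1+t$. Gronwall's lemma gives

$$\mathbb E\Phi(t)\lesssim e^{C\kappa t}\big(\delta_0^2+\ell^2+\varepsilon\ell^{-2}(1+t)^{3/2}\big).$$

Since $\ell^2=\sqrt\varepsilon$, (7) implies (5). ∎

### C. The scaling limit

**Theorem 1 (Scaling limit).** *Under Assumption 2, there is a unique heat flow $u$ starting from $u_0$, and every $u(\cdot,t)$ is $CL$-Lipschitz. For every network satisfying Assumption 1, the estimate (5) holds.*

*Proof.* Appendix B constructs a $CL$-Lipschitz heat flow with values in an ultrapower of $\mathcal M$. This ultrapower satisfies Assumption 2 and contains $\mathcal M$ as a closed convex subset.

Apply Proposition 2 in the ultrapower, with $X_v(0)=u_0(x_v)$. Use the networks of Proposition 4 below, with positions $(\Lambda/k)/\Lambda$ and radius $k^{-1/2}$. These positions equidistribute, and $\varepsilon\to0$ as $k\to\infty$. The agents never leave $\mathcal M$, so $\int d^2(u(x,t),\mathcal M)\,dx=0$. By continuity, $u$ takes values in $\mathcal M$.

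The same gossip processes approximate every heat flow starting from $u_0$, which proves uniqueness. Proposition 2 gives (5). ∎

### D. Consensus value and convergence speed

**Theorem 2 (Consensus value).** *Under Assumption 2, the flow converges uniformly to a point $u_\infty\in\mathcal M$. Suppose the network is connected and satisfies Assumption 1, and $X_v(0)=u_0(x_v)$. Then*

$$\sup_{t\ge0}\mathbb E\big\langle d^2(X_v(t),u(x_v,t))\big\rangle_V+\mathbb E\,d^2(X_\infty,u_\infty)\le CL^2\varepsilon^{c}.$$

*If $\kappa=0$, one may replace $\varepsilon^c$ by $\sqrt\varepsilon\,\log^{3/2}(2/\varepsilon)$.*

*Proof.* Take $L=1$, and let $W(t)=\inf_p\int|p\,u(\cdot,t)|^2$. Joining points of $\mathbb T$ by segments gives $W(t)\lesssim\int\operatorname{tr}Q_u$. Integrating (4) over $\mathbb T$ shows that $\int|p\,u(\cdot,t)|^2$ is nonincreasing for each $p$, and that

$$W(t)\le W(s)-\omega_0\int_s^t\!\!\int\operatorname{tr}Q_u\qquad(s\le t).\tag{15}$$

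Hence $W(t)\lesssim e^{-ct}$.

Choose $p_t$ with $\int|p_t\,u(\cdot,t)|^2\lesssim e^{-ct}$. This bound persists at later times, so $(p_t)$ is Cauchy. Its limit $u_\infty$ satisfies $\int|u_\infty u(\cdot,t)|^2\lesssim e^{-ct}$. The Lipschitz bound turns this into $\sup_x|u_\infty u(x,t)|^2\lesssim e^{-ct}$, with a smaller $c$.

The quantity $\langle|X_v(t)u_\infty|^2\rangle_V$ is nonincreasing. Use (5) up to a time $T$, and this monotonicity afterwards. The left side of the theorem is then at most

$$Ce^{C\kappa T}(1+T)^{3/2}\sqrt\varepsilon+Ce^{-cT}.$$

Take $T$ to be a multiple of $\log(2/\varepsilon)$, with a small factor if $\kappa>0$ and a large one if $\kappa=0$. ∎

Write $\operatorname{Var}f=\inf_p\int d^2(f,p)$ and $\operatorname{Var}X=\inf_p\langle d^2(X_v,p)\rangle_V$.

**Theorem 3 (Convergence speed).** *Let $\kappa=0$ and $\mathbb T=\mathbb R^n/\mathbb Z^n$, and let Assumption 2 hold with $X_v(0)=u_0(x_v)$. Consider networks satisfying Assumption 1 with fixed $K$ and $\varepsilon\to0$, whose positions equidistribute. For every fixed $t$,*

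$$\limsup\ \mathbb E\operatorname{Var}X(t)\le e^{-4\pi^2t}\operatorname{Var}u_0 .$$

*Equality holds for $\mathcal M=\mathbb R$ and $u_0(x)=\cos2\pi x_1$.*

*Proof.* By Theorem 1 and (15), it suffices to show that $4\pi^2\operatorname{Var}f\le\int\operatorname{tr}Q_f$ for Lipschitz $f$. This is a Wirtinger inequality of the kind studied by Gromov [21].

For $n=1$, Reshetnyak's majorization theorem [22] writes $f$ as a 1-Lipschitz image of a closed convex plane curve with the same speed. The classical Wirtinger inequality then applies.

For larger $n$, we show that the variance is subadditive over independent variables $x,y$. Let $g(x)$ and $h(y)$ be the barycenters of $f(x,\cdot)$ and $f(\cdot,y)$. Put $m=\operatorname{mid}(g,h)$ and $P=\iint d^2(g,h)$. If $o$ is the barycenter of $g$, the variance inequality [16] gives

$$P\ge\int d^2(g,o)+\int d^2(h,o).$$

So (1) gives $\iint d^2(m,o)\le P/4$. Using (1) once more,

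$$\operatorname{Var}f\le2\iint d^2(f,m)+\frac P2\le\iint d^2(f,g)+\iint d^2(f,h).$$

Induction on $n$ finishes the proof. In the stated example the flow is $e^{-2\pi^2t}\cos2\pi x_1$, which gives equality. ∎

## V. Examples

### A. Grids and periodic networks

Consider the grid $(\mathbb Z/k\mathbb Z)^n$ with positions $v/k$ and rates $k^2$. It has no drift and $S_v=I$, so Assumption 1 holds with $\varepsilon=1/k$ and $K=2n$. More generally, we have the following.

**Proposition 3.** *Take a connected, locally finite graph with a free $\mathbb Z^n$-action, finitely many orbits and invariant rates. Form its quotient by $k\mathbb Z^n$ and multiply the rates by $k^2$. For large $k$, the quotient has positions in a fixed flat torus that satisfy Assumption 1 with fixed $K$ and $\varepsilon=O(1/k)$.*

*Proof.* Solving a Poisson equation on the finite set of orbits gives equivariant positions with $\sum_wc_{vw}e_{vw}=0$ at every vertex. After a linear change of coordinates, $S_v$ has average $I$ over a fundamental domain. This is the standard realization of Kotani and Sunada [19]. Scale it by $1/k$.

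Conditions 1 and 2 are immediate, and condition 4 holds because the resistance across a link is at most $1/c_{vw}$. For condition 3, subtract from $f$ its value at a base vertex in each translate of the fundamental domain. This does not change the sum. Joining each vertex to its base vertex by a path of bounded length bounds the result by $O(1/k)\,\mathcal E(f)^{1/2}$. ∎

### B. Geometric graphs

Join two agents when their distance is at most $r$. Use the communication rule of [1] with $\lambda=(n+2)/r^2$.

**Proposition 4.** *Suppose $\mathbb T$ has a partition into cells of measure $1/N$, with the cell of $v$ contained in $B(x_v,\rho)$. If $r$ and $\rho/r$ are small enough, Assumption 1 holds with $K=K(n)$ and $\varepsilon=O(r+\sqrt{\rho/r})$.*

*Proof.* Let $\nu$ be the measure of a ball of radius $r$, and put $\bar c=2\lambda/\nu$. Comparing sums with integrals over cells gives

$$\deg(v)=N\nu\,(1+O(\rho/r)),\qquad Nc_{vw}=\bar c\,(1+O(\rho/r)),\qquad S_v=I+O(\rho/r).$$

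Conditions 1 and 3 follow.

Two agents at distance at most $6r/5$ have $\gtrsim N\nu$ common neighbors. The resulting disjoint paths of length two bound the resistance between neighbors by $O(r^2)$, which gives condition 4. Extend $f$ to be constant on cells. Averaging over the same paths gives

$$\bar c\iint_{|y-x|\le r+2\rho}|f(y)-f(x)|^2\lesssim\mathcal E(f).\tag{16}$$

For $x$ in the cell of $v$ and $y$ in the cell of $w$, set $j(x,y)=Nc_{vw}e_{vw}$, or zero if there is no link. The sum in condition 2 is

$$\tfrac12\iint j(x,y)\cdot(f(y)-f(x)).$$

This integral vanishes if $j$ is replaced by $j_0=\bar c\,(y-x)\mathbf 1_{|y-x|\le r}$. The difference $j-j_0$ is supported in $|y-x|\le r+2\rho$. It is $O(\bar cr)$ on the shell $\big||y-x|-r\big|\le2\rho$, and $O(\bar c\rho)$ elsewhere. Thus $\iint|j-j_0|^2/\bar c\lesssim\rho/r$. Cauchy–Schwarz and (16) give condition 2. ∎

For independent uniform positions in $\mathbb R^n/\mathbb Z^n$, such partitions exist with probability tending to one. One may take $\rho=O(\rho_N)$, where [20]

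$$\rho_N=N^{-1/2}(\log N)^{3/4}\quad(n=2),\qquad\rho_N=(\log N/N)^{1/n}\quad(n\ge3).$$

So Theorems 1–3 apply to random geometric graphs, conditionally on the positions, whenever $r\to0$ and $r/\rho_N\to\infty$. One unit of time corresponds to $(n+2)N/r^2$ exchanges on average.

### C. The consensus value need not be the Fréchet mean

Let $\mathcal M$ be a tripod with center $o$, and let $\mathbb T=\mathbb R/\mathbb Z$. On $[0,\frac12]$, let $u_0^j$ take the value $\sin2\pi x$ on the first leg. On $[\frac12,1]$, let it take the value $\sin4\pi jx$ on the line formed by the other two legs. The integrals of the distance to $o$ along the three legs are $\frac1\pi,\frac1{2\pi},\frac1{2\pi}$. None exceeds the sum of the other two, so the Fréchet mean is $o$.

Let $P_t$ be the heat semigroup. The scheme of Appendix B and convexity of the metric show that any two flows satisfy

$$d(u(\cdot,t),u'(\cdot,t))\le P_t\,d(u_0,u_0').$$

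The scheme also shows that data lying on a geodesic evolve linearly.

Let $\tilde u$ start from $u_0^j$ on the first half of the circle and from $o$ on the second half. It converges to the point at distance $1/\pi$ from $o$ on the first leg. On the first half of the circle, compare $u^j$ with $\tilde u$. On the second half, compare $u^j$ with the flow starting from $\sin4\pi jx$ on the whole circle, and compare $\tilde u$ with $o$. This gives

$$\int d(u^j(\cdot,t),\tilde u(\cdot,t))\lesssim\sqrt t+e^{-8\pi^2j^2t}.$$

The left side is nonincreasing in $t$, so $u^j_\infty\to\tilde u_\infty$ as $j\to\infty$.

Fix a large $j$. By Theorem 2, the consensus value on large rings concentrates at a point more than $1/4$ away from the Fréchet mean.

## VI. Conclusion

On the toroidal networks of Assumption 1, with Lipschitz data, midpoint gossip is a distributed solver for the harmonic map heat flow. This holds in all complete CAT(0) spaces, and in complete CAT(κ) spaces under the diameter condition of [1]. The flow determines both the transient behavior and the consensus value.

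We do not claim that the exponent in (5) is optimal. The proof does not cover data of large diameter in positive curvature, domains with boundary, or random networks of bounded degree.

## Appendix

### A. Metric inequalities

For $\kappa=0$, (1) is the Bruhat–Tits inequality and (2) is Reshetnyak's quadrilateral inequality [16].

For $\kappa>0$, rescale to $\kappa=1$. The Euclidean cone over $\mathcal M$ has squared distance $(s-t)^2+st|pq|^2$ between the points $sp$ and $tq$. It is CAT(0) by Berestovskii's theorem [17, II.3.14]. This gives (2), and shows that $|\cdot|$ is a metric.

Put $\gamma=\cos(d(p,q)/2)$. Spherical comparison gives, as in [1],

$$\omega(p,z)+\omega(q,z)\le2\gamma\,\omega(m,z).\tag{17}$$

Hence $|pz|^2+|qz|^2-2|mz|^2\ge4(1-\gamma)\,\omega(m,z)$. Since $|pq|^2=4(1-\gamma^2)\le8(1-\gamma)$, (1) follows.

The next function goes back to Jäger and Kaul [18]. Fix $o\in\mathcal M$, and write $\omega_p=\omega(p,o)$.

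**Lemma 1.** *Let $\Psi(p,p')=|pp'|/\sqrt{\omega_p\omega_{p'}}$. If $m=\operatorname{mid}(p,q)$ and $m'=\operatorname{mid}(p',q')$, then*

$$\Psi(m,m')\le\max\{\Psi(p,p'),\Psi(q,q')\}.$$

*Proof.* For $\kappa=0$, this follows from convexity of the metric. For $\kappa=1$, call the maximum $\Psi_*$. The midpoints of the two pairs in the cone are $\gamma m$ and $\gamma'm'$. Convexity of the cone metric, Cauchy–Schwarz and (17) give

$$\sqrt{\gamma\gamma'}\,|mm'|\le\frac{|pp'|+|qq'|}2\le\frac{\Psi_*}2\sqrt{(\omega_p+\omega_q)(\omega_{p'}+\omega_{q'})}\le\Psi_*\sqrt{\gamma\gamma'\,\omega_m\omega_{m'}}.\qquad∎$$

### B. Construction of the flow

We use a midpoint version of Sturm's iteration [11]. Let $\mathbf e_1,\dots,\mathbf e_n$ be an orthonormal basis of $\mathbb R^n$. For $h>0$, set

$$T_if(x)=\operatorname{mid}\big(f(x+h\mathbf e_i),f(x-h\mathbf e_i)\big),\qquad u^h(\cdot,t)=(T_n\cdots T_1)^{\lfloor t/h^2\rfloor}u_0.$$

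By Lemma 1, $T_i$ does not increase $\sup_x\Psi(f(x),f(x+y))$ for any $y$. So all iterates are $L/\omega_0$-Lipschitz for the chordal distance. Iterating (1), with the last term dropped, gives

$$|u^h(x,t)\,u^h(x,t+s)|^2\lesssim L^2(s+h^2).$$

The intermediate iterates within one cycle are within $O(Lh)$ of $u^h$.

Let $u$ be the pointwise ultralimit along a sequence $h\to0$. It takes values in the ultrapower of $\mathcal M$, which is complete and CAT(κ) [17, II.3.10]. It is continuous, and $CL$-Lipschitz in $x$. Represent a point $p$ of the ultrapower by a bounded sequence $(p_h)$. By the estimates above, $|p_hu^h|$ converges to $|pu|$ along the ultrafilter, locally uniformly.

For smooth $\eta\ge0$ and any iterate $f$, (1) gives

$$\int\eta\,|p_h\,T_if|^2\le\int\Big(\eta+\frac{h^2}2\partial_i^2\eta+O(h^4)\Big)|p_hf|^2-h^2\int\eta\,\omega(p_h,T_if)\,\frac{|f(x+h\mathbf e_i)f(x-h\mathbf e_i)|^2}{(2h)^2}.$$

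Sum over the steps between times $s$ and $t$. To treat the last term, fix $y>0$ and put $k=\lfloor y/2h\rfloor$. The squared difference quotient of step $2kh$ is at most the average of $k$ translates of the one of step $2h$. The weight is Lipschitz in $x$, so these translations cost $O(y)$. The limit of the summed dissipation in direction $i$ is therefore at least

$$\int_s^t\!\!\int\eta\,\omega(p,u)\,y^{-2}\,|u(x,\cdot)\,u(x+y\mathbf e_i,\cdot)|^2-O(y).$$

Let $y\to0$, use dominated convergence, and sum over $i$. This gives (4) in integrated form.

### C. Identification with Mayer's flow

Let $\kappa=0$, and let $\mathcal D$ be the Korevaar–Schoen energy on $L^2(\mathbb T,\mathcal M)$, normalized as $\frac14\int\operatorname{tr}Q_f$. Mayer's flow $U$ is the limit of iterated resolvents of $\mathcal D$. For every $g$, it satisfies [10], [23]

$$\tfrac12\int\big(d^2(U(t+s),g)-d^2(U(t),g)\big)\le s\big(\mathcal D(g)-\mathcal D(U(t+s))\big).\tag{18}$$

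Projection onto the convex set $\{(p,q):d(p,q)\le a\}$ in $\mathcal M^2$ is 1-Lipschitz. It increases neither the energy nor the distance to a map with values in that set. By uniqueness of minimizers, resolvents preserve the bound $d(f,f')\le a$. Applied to translates, this shows that every $U(t)$ is $L$-Lipschitz. Hence $U$ is jointly continuous.

Fix $p$ and a smooth $\eta$ with $0\le\eta\le1$. Let $g(x)$ be the point at fraction $\eta(x)$ of the segment from $U(x,t)$ to $p$. Put $d_0=d(U(t),p)$ and $d_1=d(U(t+s),p)$. The triangle inequality gives

$$d^2(U(t+s),g)-d^2(U(t),g)\ge\big(d_1-(1-\eta)d_0\big)^2-\eta^2d_0^2\ge\eta\,(d_1^2-d_0^2).$$

Comparison with Euclidean triangles having vertex $p$ gives

$$\operatorname{tr}Q_g\le(1-\eta)^2\operatorname{tr}Q_{U(t)}-(1-\eta)\nabla\eta\cdot\nabla d_0^2+|\nabla\eta|^2d_0^2 .$$

Insert both bounds in (18), divide by $s$, and let $s\downarrow0$, using lower semicontinuity of $\mathcal D$. Then replace $\eta$ by $a\eta$, divide by $a$, and let $a\downarrow0$. At every $t$, the upper right derivative of $\int\eta\,d^2(U,p)$ is at most

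$$\int\Big(\tfrac12\Delta\eta\,d^2(U,p)-\eta\operatorname{tr}Q_U\Big).$$

Integration gives (4). By Theorem 1, $U=u$.

## References

[1] A. Bellachehab and J. Jakubowicz, "Random pairwise gossip on CAT(κ) metric spaces," arXiv:1405.4190.

[2] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory* 52, 2006.

[3] D. Aldous and D. Lanoue, "A lecture on the averaging process," *Probab. Surv.* 9, 2012.

[4] F. Sau, "Concentration and local smoothness of the averaging process," arXiv:2311.14176.

[5] H. Drillick, S. Parekh and F. Sau, "The critical KPZ scale for the averaging process," arXiv:2607.21443.

[6] S. Bonnabel, "Stochastic gradient descent on Riemannian manifolds," *IEEE Trans. Autom. Control* 58, 2013.

[7] R. Tron, B. Afsari and R. Vidal, "Riemannian consensus for manifolds with bounded curvature," *IEEE Trans. Autom. Control* 58, 2013.

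[8] "On the finite-time analysis of intrinsic decentralized Riemannian optimization," arXiv:2612.47449.

[9] N. Korevaar and R. Schoen, "Sobolev spaces and harmonic maps for metric space targets," *Comm. Anal. Geom.* 1, 1993.

[10] U. Mayer, "Gradient flows on nonpositively curved metric spaces and harmonic maps," *Comm. Anal. Geom.* 6, 1998.

[11] K.-T. Sturm, "A semigroup approach to harmonic maps," *Potential Anal.* 23, 2005.

[12] F.-H. Lin, A. Segatti, Y. Sire and C. Wang, "Heat flow of harmonic maps into CAT(0)-spaces," arXiv:2601.18046.

[13] H.-C. Zhang and X.-P. Zhu, "Lipschitz regularity of harmonic map heat flows into CAT(0) spaces," arXiv:2601.20579.

[14] S. N. Kruzhkov, "First order quasilinear equations in several independent variables," *Mat. Sb.* 81, 1970.

[15] L. C. Evans, "The perturbed test function method for viscosity solutions of nonlinear PDE," *Proc. Roy. Soc. Edinburgh A* 111, 1989.

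[16] K.-T. Sturm, "Probability measures on metric spaces of nonpositive curvature," *Contemp. Math.* 338, 2003.

[17] M. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, 1999.

[18] W. Jäger and H. Kaul, "Uniqueness and stability of harmonic maps and their Jacobi fields," *Manuscripta Math.* 28, 1979.

[19] M. Kotani and T. Sunada, "Standard realizations of crystal lattices via harmonic maps," *Trans. Amer. Math. Soc.* 353, 2001.

[20] N. García Trillos and D. Slepčev, "On the rate of convergence of empirical measures in ∞-transportation distance," *Canad. J. Math.* 67, 2015.

[21] M. Gromov, "CAT(κ)-spaces: construction and concentration," *Zap. Nauchn. Sem. POMI* 280, 2001.

[22] Yu. G. Reshetnyak, "Inextensible mappings in a space of curvature no greater than K," *Siberian Math. J.* 9, 1968.

[23] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008, Ch. 4.
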